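\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\tx}{\tilde x}
\newcommand{\be}{\mathbf e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The optimal robustness radius of Newton's method for cone inclusion problems under an affine invariant majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the starting point of Newton's method for a cone inclusion in Banach spaces may be moved from a point at which an affine invariant majorant condition holds. If $f$ is the majorant function and $\beta=-\inf f$, the known radius is $\beta/2$. We prove that the optimal radius is the first root $\rho_*$ of $2[f(0)-f(\rho)]=\beta$. Inside this radius the method converges $Q$-quadratically. For every majorant function and every larger radius, we construct a finite dimensional problem on which it breaks down. Errors may also be committed in all the iterates, as long as their sum is less than $\rho_*$. In Hilbert spaces we obtain a strictly larger radius, which under a Lipschitz condition is up to twice the known one. Lipschitz and Smale-type conditions are treated as special cases.
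\end{abstract}

\section{Introduction}

Systems of nonlinear equalities and inequalities are instances of the inclusion problem
\begin{equation}\label{eq:inc}
F(x)\in C,
\end{equation}
where $F$ is a differentiable map between Banach spaces and $C$ is a closed convex cone. Robinson \cite{Rob} extended Newton's method to \eqref{eq:inc} by taking the shortest step that solves the linearized inclusion,
\begin{equation}\label{eq:newton}
x_{k+1}\in x_k+\operatorname{argmin}\{\|d\| : F(x_k)+F'(x_k)d\in C\},\qquad k=0,1,\ldots,
\end{equation}
and proved a theorem of Kantorovich type for it. Li and Ng \cite{LN12,LN16} gave affine invariant versions, weakened Robinson's surjectivity assumption and developed an $\alpha$-theory. See \cite{WHL} for Riemannian manifolds, and \cite{W99,FS09} for the generalized Lipschitz and majorant conditions on which such analyses rest.

A semi-local theorem makes its assumptions at a point $\tx$ and starts the method there. It is called \emph{robust} if it also guarantees convergence from a prescribed ball around $\tx$. For equations, Ferreira and Svaiter \cite{FS12} obtained a ball of radius $\beta/2$, where $\beta=-\inf f$ and $f$ is the majorant function. Ferreira \cite[Theorem~8]{F} proved that this radius is valid for \eqref{eq:newton}, and Ferreira and Silva \cite{FSi} kept it in their analysis of the inexact method. Argyros, Jidesh and George \cite{AJG} tightened the error estimates of \cite{F} by imposing majorant conditions on restricted domains, which uses more information on $F$ than the single function $f$. When $\tx$ is already a solution, convergence balls for underdetermined equations have been obtained by checking a semi-local criterion at nearby points \cite{HWL,XL}; we claim no novelty for the sufficiency of our radius in that case. As far as we know, the largest radius that the hypotheses of \cite{F} guarantee has not been determined.

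In this paper we show that this radius is the first root $\rho_*$ of
\[
2[f(0)-f(\rho)]=\beta .
\]
We have $\rho_*>\beta/2$ whenever $\beta>0$. The gain is moderate, up to $17\%$ under a Lipschitz condition, but no further gain is possible. For \emph{every} majorant function, the method can reach an infeasible subproblem from starting points at distance arbitrarily close to $\rho_*$, both for equalities and for inequalities. Our majorizing sequence is attained as well. We then go beyond \cite{F} in two other directions. First, the amount $\rho_*$ can be spread as errors over all the iterates. Second, in Hilbert spaces the radius can be enlarged. For a Lipschitz constant $L$ we obtain $\min\{\beta,1/(3L)\}$, which doubles the radius of \cite{F} when $Lf(0)\ge1/6$.

We use the technique of invariant regions from \cite{FS09,F}, with a second parameter that shifts the majorant function, as in \cite{FS12,FSi}. The larger radius comes from comparing the linearized inclusions at two nearby points directly, without estimating the residual first. The main work is the optimality proof. It uses a problem in which each Newton step takes a new coordinate direction of an $\ell_1$-type norm, so that all the triangle inequalities of the analysis are tight at once.

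Section~\ref{sec:not} fixes the notation. The main results are stated in Section~\ref{sec:main}. Sections~\ref{sec:maj} and \ref{sec:rel} study the majorant function and its relation to $F$, Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:opt} proves optimality. Special cases are given in Section~\ref{sec:special} and final remarks in Section~\ref{sec:final}.

\subsection{Notation and auxiliary results}\label{sec:not}

Throughout, $\X$ and $\Y$ are real Banach spaces, $\X$ is reflexive, $\Omega\subseteq\X$ is open, $F:\Omega\to\Y$ is continuously Fr\'echet differentiable, and $C\subseteq\Y$ is a nonempty closed convex cone. Open and closed balls are written $B(x,r)$ and $B[x,r]$. For $x\in\Omega$ let $T_xd:=F'(x)d-C$. \emph{Robinson's condition} at $x$ says that the range of $T_x$ is $\Y$. For $w\in\Y$ put
\[
p_x(w):=\|T_x^{-1}(-w)\|=\inf\{\|d\| : w+F'(x)d\in C\}\in[0,+\infty],\qquad \eta(x):=p_x(F(x)).
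\]
Let $\cN(x)$ be the right-hand side of \eqref{eq:newton} with $x$ in place of $x_k$. Thus $\eta(x)$ is the length of a Newton step at $x$. The integral inequality below is essentially \cite[Lemma~2.1]{LN12}.

\begin{lemma}\label{l:p}
The function $p_x$ is subadditive, is positively homogeneous and vanishes on $C$. The infimum defining it is attained when finite. If $G:[0,1]\to\Y$ and $g:[0,1]\to\R$ are continuous and $p_x(G(\tau))\le g(\tau)$ for all $\tau$, then $p_x(\int_0^1G)\le\int_0^1g$.
\end{lemma}
\begin{proof}
The first sentence holds because $C$ is a convex cone containing $0$. A nonempty closed convex subset of a reflexive space has an element of least norm, which gives the second. Consequently $\{w:p_x(w)\le r\}=C-F'(x)B[0,r]$. This is the sum of a weakly closed set and a weakly compact set, so it is closed. Hence $p_x$ is lower semicontinuous, and the inequality passes from Riemann sums to the integral.
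\end{proof}

For a scalar function $f$ whose derivative is convex and nondecreasing, $D^-f'$ and $D^+f'$ denote the one-sided derivatives of $f'$, and
\[
\Delta_f(t,h):=f'(t+h)-f'(t),\qquad h\ge0 .
\]
The function $\Delta_f$ is nondecreasing in each variable, and $\Delta_f(t,qh)\le q\Delta_f(t,h)$ for $q\in[0,1]$. The linearization errors are
\[
E(x,y):=F(y)-F(x)-F'(x)(y-x),\qquad e(t,s):=f(s)-f(t)-f'(t)(s-t).
\]

\section{Semi-local analysis for Newton's method}\label{sec:main}

Let $0<R\le+\infty$. A continuously differentiable $f:[0,R)\to\R$ is a \emph{majorant function} if
\begin{itemize}
\item[{\bf h1)}] $f(0)\ge0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $f(t)\le0$ for some $t\in(0,R)$.
\end{itemize}
We say that $f$ \emph{majorizes} \eqref{eq:inc} at $\tx$ if $B(\tx,R)\subseteq\Omega$, $\eta(\tx)\le f(0)$ and
\begin{equation}\label{eq:M}
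p_{\tx}\big([F'(y)-F'(x)]u\big)\le\Delta_f(\|x-\tx\|,\|y-x\|)\,\|u\|
\end{equation}
whenever $u\in\X$ and $\|x-\tx\|+\|y-x\|<R$. These are the hypotheses of \cite{F}, except that we allow $f(0)=0$ and, following \cite{LN12}, do not require Robinson's condition. They are unchanged when $F$ and $C$ are transformed by an isomorphism of $\Y$. Define
\[
\bar t:=\sup\{t\in[0,R):f'(t)<0\},\qquad \beta:=-\inf f,\qquad \sigma(\rho):=2[f(0)-f(\rho)].
\]
By {\bf h2}, $\bar t$ is finite, and $f$ decreases strictly on $[0,\bar t)$ from $f(0)$ to the limit $-\beta\le0$. So $\sigma$ increases from $0$ to $2(f(0)+\beta)>\beta$, and there is exactly one $\rho_*\in[0,\bar t)$ with
\[
\sigma(\rho_*)=\beta .
\]

\begin{theorem}\label{th:conv}
Suppose that $f$ majorizes \eqref{eq:inc} at $\tx$. Let $0\le\rho<\rho_*$, or let $\rho=\rho_*$ and $\bar t<R$. Exclude the trivial case $f(0)=\rho=0$. Then $g:=f+\sigma(\rho)$ has a smallest zero $t_*\in(\rho,R)$. For any $x_0\in B[\tx,\rho]$, the sequences
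\begin{equation}\label{eq:seq}
x_{k+1}\in\cN(x_k),\qquad t_0=\rho,\quad t_{k+1}=t_k-g(t_k)/g'(t_k),\qquad k=0,1,\ldots,
\end{equation}
are well defined. The sequence $\{t_k\}$ increases strictly to $t_*$, and $\{x_k\}$ converges to some $x_*\in B[\tx,t_*]$ with $F(x_*)\in C$. For all $k\ge0$,
\begin{gather}
\|x_k-\tx\|\le t_k,\qquad \|x_{k+1}-x_k\|\le t_{k+1}-t_k,\label{eq:b1}\\
\|x_*-x_k\|\le t_*-t_k\le2^{-k}(t_*-t_0),\qquad
\|x_{k+2}-x_{k+1}\|\le\frac{t_{k+2}-t_{k+1}}{(t_{k+1}-t_k)^2}\|x_{k+1}-x_k\|^2.\label{eq:b2}
\end{gather}
If $\rho<\rho_*$, then $f'(t_*)<0$ and, with $\Theta:=D^-f'(t_*)/(2|f'(t_*)|)$,
\begin{equation}\label{eq:b3}
\|x_{k+2}-x_{k+1}\|\le\Theta\|x_{k+1}-x_k\|^2,\qquad
\limsup_{k\to\infty}\frac{\|x_*-x_{k+1}\|}{\|x_*-x_k\|^2}\le\Theta,
\end{equation}
the last inequality being omitted if $\{x_k\}$ is eventually constant.
\end{theorem}

Neither the radius nor the bounds \eqref{eq:b1} can be improved, whatever the majorant function.

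\begin{theorem}\label{th:opt}
Let $f$ be any majorant function.
\begin{itemize}
\item[i)] For every $r>\rho_*$ there are an integer $N$, a finite dimensional normed space $\X$, a continuously differentiable $F:\X\to\R^{N+1}$ and $x_0\in B(0,r)$ with the following properties, for every nonempty closed convex cone $C\subseteq\R^{N+1}_-$. Robinson's condition holds at $0$, and $f$ majorizes \eqref{eq:inc} at $0$. The Newton iterates $x_1,\ldots,x_N$ exist and are unique. No $d\in\X$ satisfies $F(x_N)+F'(x_N)d\in C$.
\item[ii)] For every $\rho\in(0,\rho_*]$ and $N\ge1$ there is a finite dimensional problem, majorized by $f$ and satisfying Robinson's condition at $\tx=0$, that has Newton iterates with $\|x_k\|=t_k$ for $k\le N$ and $\|x_{k+1}-x_k\|=t_{k+1}-t_k$ for $k<N$. Here $\{t_k\}$ is given by \eqref{eq:seq}.
\end{itemize}
\end{theorem}

The error need not be confined to the starting point.

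\begin{theorem}\label{th:err}
Suppose that $f$ majorizes \eqref{eq:inc} at $\tx$. Let $\varepsilon_k\ge0$ satisfy $0<\rho:=\sum_{k\ge0}\varepsilon_k<\rho_*$, and let $t_*$ and $\Theta$ be as in Theorem~\ref{th:conv}. Then the iteration
\[
x_0\in B[\tx,\varepsilon_0],\qquad y_{k+1}\in\cN(x_k),\qquad x_{k+1}\in B[y_{k+1},\varepsilon_{k+1}]
\]
is well defined for all choices, stays in $B[\tx,t_*]$ and converges to a solution of \eqref{eq:inc}. Moreover,
\[
\eta(x_{k+1})\le\Theta\,\eta(x_k)^2+\varepsilon_{k+1}/|f'(t_*)| .
\]
\end{theorem}

By Theorem~\ref{th:opt}, the constant $\rho_*$ is optimal here too. The examples behind that theorem use polyhedral norms, and for an inner product norm more is true.

\begin{theorem}\label{th:hil}
Suppose that $\X$ is a Hilbert space and that $f$ majorizes \eqref{eq:inc} at $\tx$. Let $\rho\in(0,\bar t)$ satisfy
\begin{equation}\label{eq:H}
\sigma_H(\rho):=\max\big\{\sigma(\rho)+\rho f'(\rho),\ -f(\rho)-\rho f'(\rho)\big\}<\beta ,
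\end{equation}
and let $t_*$ be the smallest zero of $f+\sigma_H(\rho)$. Then, for every $x_0\in B[\tx,\rho]$, the sequence \eqref{eq:newton} is well defined and converges to a solution $x_*\in B[\tx,t_*]$. The estimates \eqref{eq:b3} hold for $k\ge1$, with $\Theta$ computed at this $t_*$. If $\beta>0$, then \eqref{eq:H} holds for some $\rho>\rho_*$.
\end{theorem}

\begin{remark}
Theorem~8 of \cite{F} requires $2\rho<\beta$ and works with a multiple of $f(t+\rho)+2\rho$. Since $f'>-1$ on $(0,R)$, we have $\sigma(\rho)<2\rho$ for $\rho>0$. So Theorem~\ref{th:conv} covers a larger ball, and for the same $\rho$ it gives a smaller constant $\Theta$. The choice $\rho=0$ recovers \cite[Theorem~7]{F}, because $\beta=0$ forces $\bar t<R$. In this critical case $\rho_*=0$, and Theorem~\ref{th:opt} shows that no ball of starting points is guaranteed.
\end{remark}

\subsection{The majorant function}\label{sec:maj}

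For $\ell\ge0$ and $t\in[0,\bar t)$ let
\[
n_\ell(t):=t+\frac{f(t)+\ell}{|f'(t)|}
\]
be the Newton iteration of $f+\ell$. Call $\ell$ \emph{admissible} if $0\le\ell<\beta$, or if $\ell=\beta$ and $\bar t<R$. Then $f+\ell$ has a smallest zero $t_*(\ell)\le\bar t$. This zero is less than $R$, and it is less than $\bar t$ when $\ell<\beta$.

\begin{proposition}\label{p:f}
\begin{itemize}
\item[i)] If $0\le t<s<R$, then
\[
\frac{[f'(s)-f'(t)]^2}{2D^+f'(s)}\le e(t,s)\le\tfrac12[f'(s)-f'(t)](s-t)\le\tfrac12D^-f'(s)(s-t)^2 .
\]
\item[ii)] If $0\le t<\bar t$, then $f(t)+\beta<|f'(t)|(\bar t-t)$. If also $t>0$, then $2D^+f'(t)\,[f(t)+\beta]\le f'(t)^2$.
\item[iii)] Let $0\le\ell\le\beta$, $0\le t<\bar t$, $f(t)+\ell>0$ and $s=n_\ell(t)$. Then
\[
t<s<\bar t,\qquad f(s)+\ell=e(t,s)>0,\qquad |f'(t)|\le2|f'(s)| .
\]
If $\ell$ is admissible, then also $0<t_*(\ell)-s\le(t_*(\ell)-t)/2$.
\end{itemize}
\end{proposition}
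\begin{proof}
By {\bf h2}, the one-sided derivatives of $f'$ are positive on $(0,R)$. We have $e(t,s)=\int_t^s[f'(y)-f'(t)]\,dy$. On $[t,s]$ the graph of $f'$ lies below its chord. It lies above the constant $f'(t)$ and above the supporting line at $s$ of slope $D^+f'(s)$. This gives i).

For ii), note that $f(t)+\beta=\int_t^{\bar t}|f'|$. On $(t,\bar t)$ we have $|f'(y)|<|f'(t)|$ and $0<|f'(y)|\le|f'(t)|-D^+f'(t)(y-t)$. Integration gives both claims.

In iii), $s<\bar t$ by ii), and $f(s)+\ell=e(t,s)$ by the definition of $s$. Items i) and ii) then give
\[
(|f'(t)|-|f'(s)|)^2\le2D^+f'(s)\,[f(s)+\beta]\le f'(s)^2 .
\]
Finally, $t_*=t_*(\ell)$ satisfies $t_*-s=e(t,t_*)/|f'(t)|$. By i) and $f'(t_*)\le0$, this is at most $(t_*-t)/2$.
\end{proof}

\subsection{Relationship between the majorant function and the nonlinear operator}\label{sec:rel}

In this section and the next, $f$ majorizes \eqref{eq:inc} at $\tx$, and we write $p:=p_{\tx}$. The first two lemmas adapt \cite[Proposition~12 and Lemma~13]{F}.

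\begin{lemma}\label{l:reg}
If $\|x-\tx\|\le t<\bar t$, then $|f'(t)|\,p_x(w)\le p(w)$ for all $w\in\Y$.
\end{lemma}
\begin{proof}
Assume $p(w)<\infty$ and let $q:=1+f'(t)\in[0,1)$. Take $d_0$ with $\|d_0\|=p(w)$ and $w+F'(\tx)d_0\in C$. By \eqref{eq:M} we can choose successively $d_{j+1}$ with $\|d_{j+1}\|\le q\|d_j\|$ and
\[
[F'(x)-F'(\tx)]d_j+F'(\tx)d_{j+1}\in C .
\]
Adding these inclusions gives $w+F'(x)(d_0+\dots+d_m)+F'(\tx)d_{m+1}\in C$. Since $C$ is closed, $d=\sum_jd_j$ satisfies $w+F'(x)d\in C$. Also $\|d\|\le p(w)/(1-q)$.
\end{proof}

\begin{lemma}\label{l:tay}
If $0\le t<s<R$, $\|x-\tx\|\le t$ and $\|y-x\|\le s-t$, then
\[
p(E(x,y))\le e(t,s)\Big[\frac{\|y-x\|}{s-t}\Big]^2,\qquad p(-E(y,x))\le e(s,t).
\]
\end{lemma}
\begin{proof}
Let $x_\tau:=x+\tau(y-x)$, $t_\tau:=t+\tau(s-t)$ and $q:=\|y-x\|/(s-t)$. Then
\[
E(x,y)=\int_0^1[F'(x_\tau)-F'(x)](y-x)\,d\tau,\qquad -E(y,x)=\int_0^1[F'(y)-F'(x_\tau)](x-y)\,d\tau .
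\]
By \eqref{eq:M} and the properties of $\Delta_f$, the values of $p$ at the two integrands are at most $q^2[f'(t_\tau)-f'(t)](s-t)$ and $[f'(s)-f'(t_\tau)](s-t)$, respectively. Now apply Lemma~\ref{l:p}.
\end{proof}

For $t\in[0,\bar t)$ and $\ell\ge0$ define the region
\[
K(t,\ell):=\big\{x\in B[\tx,t] : |f'(t)|\,\eta(x)\le f(t)+\ell\big\}.
\]
Note that $\tx\in K(0,0)$. A Newton step leaves the level $\ell$ unchanged.

\begin{lemma}\label{l:step}
Let $\ell\le\beta$, $x\in K(t,\ell)$ and $s=n_\ell(t)$. Then $t\le s<\bar t$ and $\cN(x)\ne\varnothing$. Every $y\in\cN(x)$ satisfies $\|y-x\|\le s-t$ and $y\in K(s,\ell)$. If $s>t$, then
\begin{equation}\label{eq:step}
|f'(s)|\,\eta(y)\le e(t,s)\Big[\frac{\eta(x)}{s-t}\Big]^2\le\tfrac12D^-f'(s)\,\eta(x)^2 .
\end{equation}
\end{lemma}
\begin{proof}
By definition, $\eta(x)\le s-t$. If $s=t$, then $\cN(x)=\{x\}$ and there is nothing to prove. Otherwise Proposition~\ref{p:f}\,iii) applies. Since $F(y)-E(x,y)\in C$, we have $p(F(y))\le p(E(x,y))$. Lemmas~\ref{l:reg} and \ref{l:tay} and Proposition~\ref{p:f}\,i) give \eqref{eq:step}. As $e(t,s)=f(s)+\ell$, it follows that $y\in K(s,\ell)$.
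\end{proof}

The next lemma shows how much an arbitrary displacement raises the level.

\begin{lemma}\label{l:move}
Let $x\in K(t,\ell)$, $t\le s<\bar t$ and $\|y-x\|\le s-t$. Then there is a point $z$ such that
\begin{equation}\label{eq:z}
F(y)+F'(y)(z-y)\in C,\qquad |f'(s)|\,\|z-x\|\le|f'(t)|\,\eta(x)+e(s,t).
\end{equation}
Consequently,
\begin{equation}\label{eq:move}
|f'(s)|\,\eta(y)\le|f'(t)|\,\eta(x)+f(t)-f(s),\qquad y\in K\big(s,\ \ell+2[f(t)-f(s)]\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $d$ be a Newton step at $x$. If $s=t$, take $z=x+d$. Otherwise consider
\[
w:=F(y)+F'(y)(x+d-y)=[F(x)+F'(x)d]+[F'(y)-F'(x)]d-E(y,x).
\]
The first bracket belongs to $C$. So \eqref{eq:M} and Lemma~\ref{l:tay} give $p(w)\le[f'(s)-f'(t)]\eta(x)+e(s,t)$. By Lemma~\ref{l:reg} there is $d'$ with $w+F'(y)d'\in C$ and $|f'(s)|\,\|d'\|\le p(w)$. Then $z:=x+d+d'$ satisfies \eqref{eq:z}. To get \eqref{eq:move}, use $\eta(y)\le\|z-x\|+s-t$ and the identity $e(s,t)+|f'(s)|(s-t)=f(t)-f(s)$.
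\end{proof}

In a Hilbert space the Newton iterate is a metric projection, and the first step costs less.

\begin{lemma}\label{l:hil}
Under the assumptions of Theorem~\ref{th:hil}, let $\ell:=\sigma_H(\rho)$ and $x_0\in B[\tx,\rho]$. Then $\ell>0$, $\cN(x_0)$ consists of one point $x_1$, and $x_1\in K(t,\ell)$ for some $t<\bar t$ with $f(t)+\ell>0$.
\end{lemma}
\begin{proof}
Assume $\tx=0$. Since $\rho|f'(\rho)|<f(0)-f(\rho)$, we have $\ell>0$. Put
\[
\zeta:=\max\Big\{\frac{f(0)+e(\rho,0)}{|f'(\rho)|},\ \rho\Big\},\qquad \lambda:=D^+f'(\rho).
\]
By \eqref{eq:H}, $|f'(\rho)|\zeta=f(\rho)+\ell$. Thus $\rho+\zeta=n_\ell(\rho)$, and Proposition~\ref{p:f} gives
\begin{equation}\label{eq:zeta}
\rho+\zeta<\bar t,\qquad f(\rho+\zeta)+\ell>0,\qquad 2\lambda\zeta\le|f'(\rho)| .
\end{equation}
By \eqref{eq:z} with $x=0$, $t=0$ and $s=\rho$, the closed convex set $\{z:F(x_0)+F'(x_0)(z-x_0)\in C\}$ contains a point $z$ with $\|z\|\le\zeta$. The iterate $x_1$ is the projection of $x_0$ onto this set. If $x_1=x_0$, then $\eta(x_1)=0$ and we take $t=\rho$.

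Otherwise write $x_0=v+s_0q$ and $x_1=v+s_1q$, where $\|q\|=1$, $v\perp q$ and $s_0<s_1$. The projection inequality $\langle x_1-x_0,z-x_1\rangle\ge0$ gives $s_1\le\zeta$. Let
\[
c:=(\rho^2-\|v\|^2)^{1/2}\le\zeta,\qquad t:=\rho+\zeta-c .
\]
Then $|s_0|\le c$. Moreover, $\|v+sq\|\le\rho$ for $|s|\le c$, and $\|v+sq\|\le\rho+s-c$ for $s\ge c$. In particular $\|x_1\|\le t$. By \eqref{eq:zeta}, $t<\bar t$ and $f(t)+\ell>0$.

Divide a segment of $B[0,\rho]$ into equal pieces, apply \eqref{eq:M} to each, and let their length tend to zero. This gives $p([F'(y)-F'(x)]q)\le\lambda\|y-x\|$ for $x,y\in B[0,\rho]$. Using \eqref{eq:M} once more beyond the point $v+cq$, we get, for $s\in[s_0,s_1]$,
\[
p\big([F'(v+sq)-F'(x_0)]q\big)\le\chi(s):=
\begin{cases}\lambda(s+c),&-c\le s\le c,\\ 2\lambda c+\Delta_f(\rho,s-c),&c\le s\le\zeta.\end{cases}
\]
Since $\chi\ge0$, Lemma~\ref{l:p} yields
\[
p(F(x_1))\le p(E(x_0,x_1))\le\int_{-c}^{\zeta}\chi=2\lambda c\zeta+e(\rho,t)=f(t)+\ell-c\big(|f'(\rho)|-2\lambda\zeta\big).
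\]
By \eqref{eq:zeta} this is at most $f(t)+\ell$, and Lemma~\ref{l:reg} shows that $x_1\in K(t,\ell)$.
\end{proof}

\subsection{Convergence}\label{sec:conv}

\begin{proposition}\label{p:conv}
Let $\ell$ be admissible, $x_0\in K(t_0,\ell)$ and $f(t_0)+\ell>0$. Put $t_{k+1}:=n_\ell(t_k)$ and $t_*:=t_*(\ell)$. Then $t_k$ increases strictly to $t_*$. The sequence \eqref{eq:newton} is well defined, converges to a solution $x_*\in B[\tx,t_*]$, and satisfies \eqref{eq:b1} and \eqref{eq:b2}. If $\ell<\beta$, it also satisfies \eqref{eq:b3}.
\end{proposition}
\begin{proof}
The assertions on $\{t_k\}$ follow from Proposition~\ref{p:f}\,iii). By Lemma~\ref{l:step} and induction, $x_k\in K(t_k,\ell)$ and \eqref{eq:b1} holds. So $\{x_k\}$ converges to some $x_*\in B[\tx,t_*]\subset\Omega$, with $\|x_*-x_k\|\le t_*-t_k$. Passing to the limit in $F(x_k)+F'(x_k)(x_{k+1}-x_k)\in C$ gives $F(x_*)\in C$.

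The step estimates in \eqref{eq:b2} and \eqref{eq:b3} follow from \eqref{eq:step}, because $e(t_k,t_{k+1})=|f'(t_{k+1})|(t_{k+2}-t_{k+1})$ and $t_{k+1}<t_*$. Suppose that $\ell<\beta$ and that no step vanishes. Then the ratio of consecutive step lengths tends to zero, so $\|x_*-x_k\|/\|x_{k+1}-x_k\|\to1$. This gives the last inequality in \eqref{eq:b3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The level $\sigma(\rho)$ is admissible, and $g(\rho)=f(0)+[f(0)-f(\rho)]>0$. Lemma~\ref{l:move}, applied to $\tx\in K(0,0)$, gives $B[\tx,\rho]\subseteq K(\rho,\sigma(\rho))$. Now use Proposition~\ref{p:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:err}]
Let $y_0:=\tx$ and $P_k:=\sum_{j<k}\varepsilon_j$. We construct $s_k\in[P_k,\bar t)$ and $\ell_k\in[0,\sigma(P_k)]$ with $y_k\in K(s_k,\ell_k)$, starting from $s_0=\ell_0=0$.

Suppose they are given. Since $K(s_k,\ell_k)$ is nonempty, $f(s_k)\ge-\ell_k$. Let $h\in[0,\varepsilon_k]$ satisfy $s_k+h<\bar t$. The convexity of $f$ and $s_k\ge P_k$ give
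\begin{equation}\label{eq:cost}
2[f(s_k)-f(s_k+h)]\le\sigma(P_{k+1})-\sigma(P_k).
\end{equation}
Hence $f(s_k+h)\ge-\sigma(\rho)$, that is, $s_k+h\le t_*<\bar t$. As this holds for every such $h$, we conclude that $t_k:=s_k+\varepsilon_k\le t_*$. Put $\ell_{k+1}:=\ell_k+2[f(s_k)-f(t_k)]$, which is at most $\sigma(P_{k+1})$ by \eqref{eq:cost}. Lemma~\ref{l:move} gives $x_k\in K(t_k,\ell_{k+1})$. Lemma~\ref{l:step} then gives $y_{k+1}\in K(s_{k+1},\ell_{k+1})$, where $s_{k+1}:=n_{\ell_{k+1}}(t_k)\ge t_k\ge P_{k+1}$. This completes the construction.

We have $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ and $t_k\le t_*$, so $\{x_k\}$ converges in $B[\tx,t_*]$. The sequence $\{y_k\}$ has the same limit, which solves \eqref{eq:inc} as in Proposition~\ref{p:conv}. Finally, \eqref{eq:move}, \eqref{eq:step} and $f'\ge-1$ give
\[
|f'(t_*)|\,\eta(x_{k+1})\le|f'(s_{k+1})|\,\eta(y_{k+1})+\varepsilon_{k+1}\le\tfrac12D^-f'(t_*)\,\eta(x_k)^2+\varepsilon_{k+1}.\qedhere
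\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hil}]
By Lemma~\ref{l:hil}, Proposition~\ref{p:conv} applies to the sequence that starts at $x_1$. For $\rho\in(0,\bar t)$, the inequalities $0<\rho|f'(\rho)|<f(0)-f(\rho)$ and $f(0)\ge0$ give $\sigma_H(\rho)<\sigma(\rho)$. If $\beta>0$, then $\sigma_H(\rho_*)<\beta$, and the last assertion follows by continuity.
\end{proof}

\subsection{Optimality}\label{sec:opt}

In this section $\varphi$ is a majorant function on $[0,\infty)$, continued by $\varphi(t):=\varphi(0)-t$ for $t<0$. Then $\varphi'$ is convex and nondecreasing on $\R$. Call a continuously differentiable $u:\R\to\R$ \emph{dominated} if $|u'(a')-u'(a)|\le|\varphi'(a')-\varphi'(a)|$ for all $a,a'$. Our examples are assembled from the functions
\[
G_u(a,z):=u(a)+\operatorname{sgn}(z)\,[\varphi(a+|z|)-\varphi(a)],
\]
which have the continuous partial derivatives
\[
\partial_zG_u=\varphi'(a+|z|),\qquad \partial_aG_u=u'(a)+\operatorname{sgn}(z)\,[\varphi'(a+|z|)-\varphi'(a)] .
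\]

\begin{lemma}\label{l:G}
Let $u$ be dominated, $|a|+|z|\le t$ and $|a'-a|+|z'-z|\le h$. Then the values of each partial derivative of $G_u$ at $(a,z)$ and $(a',z')$ differ by at most $\Delta_\varphi(t,h)$.
\end{lemma}
\begin{proof}
We have $\Delta_\varphi(t,h_1)+\Delta_\varphi(t+h_1,h_2)=\Delta_\varphi(t,h_1+h_2)$. So it suffices to treat the case in which only one variable changes and $z$ does not cross zero. The number
\[
\kappa:=|\varphi'(a'+|z'|)-\varphi'(a+|z|)|
\]
is at most $\Delta_\varphi(t,h)$. It is the absolute change of $\partial_zG_u$, and also that of $\partial_aG_u$ when $a'=a$. Now let $z'=z$. The functions $\varphi'(a)$ and $\varphi'(a+|z|)-\varphi'(a)$ are both nondecreasing in $a$, so their absolute changes add up to $\kappa$. Since $u$ is dominated, $\partial_aG_u$ changes by at most $\kappa$.
\end{proof}

We now lift a piece of a scalar Newton sequence to a problem in several variables. Let $b:=\varphi(0)$, $\rho>0$ and $g:=\varphi+2[b-\varphi(\rho)]$. Set $t_{-1}:=\rho/2$, and suppose that $\rho=t_0<t_1<\dots<t_N$. Write $A_k:=-\varphi'(t_k)$ and $\delta_k:=t_k-t_{k-1}$, and assume that
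\begin{equation}\label{eq:data}
A_k>0,\qquad g(t_k)=A_k\delta_{k+1}\qquad(0\le k<N).
\end{equation}
Let $u_0:=2b-\varphi$, which is dominated. Let $u_1,\ldots,u_N$ be dominated functions and $\nu_1,\ldots,\nu_{N-1}$ real numbers such that $u_N=0$ on $(-\infty,t_{N-1}]$ and
\begin{equation}\label{eq:u}
u_k=0\ \text{ on }(-\infty,t_{k-2}],\qquad u_k(t_{k-1})=\nu_k\delta_k,\qquad u_k'(t_{k-1})=-\nu_k\qquad(1\le k<N).
\end{equation}
Take $\X:=\R^{N+1}\times\R^{N+1}$, with points $x=(\xi,w)$ and coordinates indexed by $0,\ldots,N$. Put
\[
|x|:=\sum_{j=0}^N|\xi_j|+\|w\|_\infty,\qquad S_k:=\xi_0+\dots+\xi_k ,
\]
and define $F=(F_0,\ldots,F_N)$ by
\begin{align*}
F_0(x)&:=G_{u_0}(S_0,\ S_N-S_0+w_0),\\
F_k(x)&:=G_{u_k}(S_{k-1},\ S_N-S_{k-1}+w_k)+(A_{k-1}-\nu_k)\xi_k\qquad(1\le k<N),\\
F_N(x)&:=G_{u_N}(S_N,\ w_N).
\end{align*}
Let $\be_j$ be the coordinate vector of $\xi_j$, and let $x_j:=\rho\be_0+\delta_1\be_1+\dots+\delta_j\be_j$. Note that $S_k=t_{\min\{k,j\}}$ at $x_j$.

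\begin{lemma}\label{l:F}
The map $F$ has the following properties.
\begin{itemize}
\item[a)] $F(0)=(b,0,\ldots,0)$ and $F'(0)(0,w)=-w$. For all $x,y,v\in\X$,
\[
\|[F'(y)-F'(x)]v\|_\infty\le\Delta_\varphi(|x|,|y-x|)\,|v| .
\]
\item[b)] $F(x_j)+F'(x_j)(x_{j+1}-x_j)=0$ for $0\le j<N$.
\item[c)] Let $c_0:=A_0$ and $c_k:=A_{k-1}-A_k-\nu_k$ for $1\le k<N$. Then, for $0\le k<N$,
\[
F_k(x_k)=A_k\delta_{k+1},\qquad F_k'(x_k)(\xi,w)=c_kS_k-A_k(\xi_{k+1}+\dots+\xi_N+w_k).
\]
\item[d)] $F_N(x_N)=u_N(t_N)$ and $F_N'(x_N)(\xi,w)=u_N'(t_N)S_N-A_Nw_N$.
\end{itemize}
\end{lemma}
\begin{proof}
In each component, the two arguments $a,z$ of $G_{u_k}$ are linear in $x$ and satisfy $|a|+|z|\le|x|$. So a) follows from Lemma~\ref{l:G}, together with $G_u(0,0)=u(0)$ and $\partial_zG_u(0,0)=-1$.

For b), we must show that $F_k(x_j)+\delta_{j+1}\,\partial F_k(x_j)/\partial\xi_{j+1}=0$ for every $k$. There are three cases.

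Let $k\le j$. Then $\partial F_k(x_j)/\partial\xi_{j+1}=-A_j$. We have $F_0(x_j)=2b-2\varphi(\rho)+\varphi(t_j)=g(t_j)$. For $k\ge1$, \eqref{eq:data} and \eqref{eq:u} give
\[
F_k(x_j)=\varphi(t_j)-\varphi(t_{k-1})+A_{k-1}\delta_k=\varphi(t_j)-\varphi(t_{k-1})+g(t_{k-1})=g(t_j).
\]
The claim now follows from \eqref{eq:data}.

Let $k=j+1<N$. At $x_j$ we have $a=t_{k-1}$ and $z=\xi_k=0$. So $F_k(x_j)=\nu_k\delta_k$ and $\partial F_k(x_j)/\partial\xi_k=-A_{k-1}+(A_{k-1}-\nu_k)=-\nu_k$.

Let $k\ge j+2$ or $k=N$. At $x_j$ we have $a=t_j$ and $z=\xi_k=0$, and $\xi_{j+1}$ enters $F_k$ only through $a$. So the value and the derivative in question are $u_k(t_j)=0$ and $u_k'(t_j)=0$.

The value in c) was computed in the first case. At $x_0$, the partial derivatives of $G_{u_0}$ are $\partial_a=A_0$ and $\partial_z=-A_0$. For $1\le k<N$, those of $G_{u_k}$ at $x_k$ are $\partial_a=-\nu_k-A_k+A_{k-1}=c_k$ and $\partial_z=-A_k$. The linear term makes the coefficient of $\xi_k$ equal to $c_k$ as well. This proves c). Item d) follows by evaluating $G_{u_N}$ and its derivatives at $(t_N,0)$.
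\end{proof}

To control the last steps before the breakdown, we replace $f$ by a function that is eventually quadratic.

\begin{lemma}\label{l:phi}
Let $f$ be a majorant function and $r\in(\rho_*,\bar t)$. There are $\theta\in(0,1)$, $\tau>0$ and a majorant function $\varphi$ on $[0,\infty)$ with these properties:
\begin{itemize}
\item $\varphi(0)=\theta f(0)$, and $\Delta_\varphi\le\theta\Delta_f$ wherever $\Delta_f$ is defined;
\item $\varphi'$ is affine on $[\tau,\infty)$, and $\varphi'(\tau)<0$;
\item the radius $\rho_*(\varphi)$ associated with $\varphi$ lies in $(0,r)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $a\in(r,\bar t)$, let $\psi$ be the continuously differentiable function that equals $f$ on $[0,a]$ and whose derivative has slope $D^+f'(a)$ on $[a,\infty)$. If $f'(t)\to0$ as $t\uparrow\bar t$, put $\tau:=a$. Then
\[
-\min\psi=-f(a)+f'(a)^2/(2D^+f'(a)).
\]
Otherwise $\bar t=R<\infty$ and $\psi'(R)<0$. In this case put $\tau:=R$ and increase the slope of $\psi'$ on $[R,\infty)$ by $1/(R-a)$. Since $\psi'\ge-1$, we then have $-\min\psi\le-f(a)+\frac32(R-a)$.

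In both cases $\psi'$ is convex and strictly increasing, $\psi'(\tau)<0$, and $f'-\psi'$ is nonnegative and nondecreasing on $[0,R)$. The expressions bounding $-\min\psi$ tend to $\beta<\sigma(r)$ as $a\uparrow\bar t$. Fix $a$ with $-\min\psi<\sigma(r)$.

Let $\varphi(t):=\theta\psi(t)-(1-\theta)t$. Since $\psi$ grows quadratically, $-\min\varphi<\sigma(r)$ for $\theta$ close to $1$. We have $\Delta_\varphi=\theta\Delta_\psi\le\theta\Delta_f$, and $\varphi'<\psi'$ on $(0,\infty)$. Thus $\varphi'(\tau)<0$ and $\varphi<f$ on $(0,R)$. So $\varphi$ is a majorant function with $\min\varphi<0$, whence $\rho_*(\varphi)>0$. Finally, $\varphi'(r)<0$ and $2[\varphi(0)-\varphi(r)]\ge\sigma(r)>-\min\varphi$, so $\rho_*(\varphi)<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}\,i)]
We may assume $r<\bar t$. Take $\theta$, $\tau$ and $\varphi$ from Lemma~\ref{l:phi}. For the rest of this proof, $\bar t$, $\beta$, $\sigma$, $\rho_*$ and $e$ refer to $\varphi$. Thus $0<\rho_*<r$, $\tau<\bar t$, and there is $L>0$ with
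\[
\varphi(t)+\beta=L(\bar t-t)^2/2\qquad(t\ge\tau).
\]

\emph{Step 1: a scalar sequence that hits $\bar t$.} For $\rho\in[\rho_*,\bar t)$, the function $g=\varphi+\sigma(\rho)$ is positive on $[0,\bar t)$. Let $t_k=t_k(\rho)$ be its Newton sequence with $t_0=\rho$, stopped at the first term that is at least $\bar t$. The terms increase with $k$, and each depends continuously on $\rho$ where it is defined. For $\rho=\rho_*$, Proposition~\ref{p:f}\,iii) shows that the sequence never stops, tends to $\bar t$, and satisfies $A_{k-1}\le2A_k$.

Let $\rho_1\in(\rho_*,\bar t)$. Each step of its sequence is at least $\sigma(\rho_1)-\beta>0$, so the sequence stops at some index $M$. Consider the set of $\rho\in[\rho_*,\rho_1]$ for which $t_0,\ldots,t_M$ exist and are less than $\bar t$. It is relatively open, contains $\rho_*$ and omits $\rho_1$. At the smallest $\rho$ outside this set, the last term $t_N$ is a limit of numbers less than $\bar t$. Hence $t_N=\bar t$. So there are $\rho>\rho_*$, arbitrarily close to $\rho_*$, such that $t_N=\bar t$ for some $N$. For these, \eqref{eq:data} holds and $A_N=0$.

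\emph{Step 2: choice of $\rho$.} Let $\hat\nu_k:=\max\{A_{k-1}-2A_k,0\}$. We claim that such a $\rho$ can be chosen so that $\nu=\hat\nu_k$ satisfies
\begin{equation}\label{eq:star}
\nu\,(4\delta_k+3\delta_{k-1})<D^+\varphi'(t_{k-2})\,\delta_{k-1}^2\qquad(1\le k<N).
\end{equation}
Fix $m$ with $t_m(\rho_*)>\tau$. For each $k\le m+1$, as $\rho\downarrow\rho_*$ we have $\hat\nu_k\to0$. Meanwhile the right-hand side of \eqref{eq:star} is at least $D^+\varphi'(\rho_*/2)\delta_{k-1}^2$, which has a positive limit. So we can fix $\rho<r$, as in Step~1, such that $N\ge m+2$, $t_m>\tau$, and \eqref{eq:star} holds for $k\le m+1$.

Now let $m+2\le k<N$, and put $a:=\bar t-t_k>0$. Since $t_{k-2}>\tau$, we have $A_k=La$, $A_{k-1}=L(a+\delta_k)$, and $g(t_j)=e(t_{j-1},t_j)=L\delta_j^2/2$ for $j=k-1,k$. From $g(t_k)=A_k\delta_{k+1}\le La^2$ we get $\delta_k\le\sqrt2\,a$. From $g(t_{k-1})>\varphi(t_{k-1})+\beta$ we get $\delta_{k-1}>a+\delta_k$. Therefore
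\[
\frac{\delta_k}{\delta_{k-1}}\le\frac{\sqrt2}{\sqrt2+1}<0.6,\qquad
\frac{\hat\nu_k}{L\delta_{k-1}}\le\frac{\max\{\delta_k-a,0\}}{\delta_k+a}\le\frac{\sqrt2-1}{\sqrt2+1}<0.18 .
\]
Since $0.18\,(4\cdot0.6+3)<1$, the claim follows.

\emph{Step 3: choice of the $u_k$.} For $1\le k<N$ we have $\hat\nu_k<A_{k-1}$. Pick $\nu_k\in(\hat\nu_k,A_{k-1})$ so that \eqref{eq:star} still holds for $\nu=\nu_k$. Then $|c_k|<A_k$. Let $u_k$ be continuously differentiable and vanish on $(-\infty,t_{k-2}]$. Let its second derivative be
\[
\frac{\nu_k(4\delta_k+\delta_{k-1})}{\delta_{k-1}^2}\qquad\text{and}\qquad-\frac{\nu_k(4\delta_k+3\delta_{k-1})}{\delta_{k-1}^2}
\]
on the first and second halves of $[t_{k-2},t_{k-1}]$, respectively, and zero afterwards. Integrating twice gives \eqref{eq:u}. By \eqref{eq:star} and the convexity of $\varphi'$, the function $u_k$ is dominated.

Define $u_N$ in the same way on $[t_{N-1},t_N]$, with second derivative $L$ on the first half and $-L$ on the second. It is dominated because $t_{N-1}>\tau$. It satisfies $u_N(t_N)=L\delta_N^2/4$ and $u_N'(t_N)=0$. Let $F$ and $x_0,\ldots,x_N$ be as in Lemma~\ref{l:F}.

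\emph{Step 4: the norm and the hypotheses.} Choose $\omega\in(1,1/\theta)$ with $\omega\rho<r$ and $\omega|c_k|<A_k$ for $1\le k<N$. Choose weights $1<\omega_1<\dots<\omega_N<\omega_0:=\omega$, and give $\X$ the norm
\[
\|(\xi,w)\|:=\sum_{j=0}^N\omega_j|\xi_j|+\omega\|w\|_\infty\ \ge\ |(\xi,w)| .
\]
Then $\|x_0\|=\omega\rho<r$. Let $C\subseteq\R^{N+1}_-$ be a nonempty closed convex cone. By Lemma~\ref{l:F}\,a), $F'(0)$ is onto, so Robinson's condition holds at $0$. Moreover, $p_0(w)\le\omega\|w\|_\infty$. Hence $\eta(0)\le\omega\theta f(0)\le f(0)$ and, for $\|x\|+\|y-x\|<R$,
\[
p_0([F'(y)-F'(x)]v)\le\omega\Delta_\varphi(|x|,|y-x|)\,|v|\le\Delta_f(\|x\|,\|y-x\|)\,\|v\| .
\]
So $f$ majorizes the problem at $0$.

\emph{Step 5: the iteration.} Let $k<N$. By Lemma~\ref{l:F}\,b), the vector $\delta_{k+1}\be_{k+1}$ solves the linearized inclusion at $x_k$. Let $d$ be any solution. Since $C\subseteq\R^{N+1}_-$, Lemma~\ref{l:F}\,c) gives
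\begin{equation}\label{eq:low}
A_k\delta_{k+1}\le-F_k'(x_k)d\le\frac{A_k}{\omega_{k+1}}\|d\| .
\end{equation}
Indeed, divide the absolute value of each coefficient of $F_k'(x_k)$ by the weight of its coordinate. The result is $A_k/\omega_{k+1}$ for $\xi_{k+1}$. It is strictly smaller for $\xi_j$ with $j>k+1$ and for $w_k$, because their weights are larger. It is also strictly smaller for $\xi_j$ with $j\le k$: for $k\ge1$ because $|c_k|<A_k/\omega$, and for $k=0$ because $\omega_0>\omega_1$. Thus the second inequality in \eqref{eq:low} is strict unless $d$ is a multiple of $\be_{k+1}$. It follows that $\cN(x_k)=\{x_{k+1}\}$.

At the last point, Lemma~\ref{l:F}\,d) gives $F_N(x_N)=L\delta_N^2/4>0$ and $F_N'(x_N)=0$. So the linearized inclusion at $x_N$ has no solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}\,ii)]
By Proposition~\ref{p:f}\,iii), $\rho=t_0<\dots<t_N<\bar t$ and $|f'(t_{k-1})|\le2|f'(t_k)|$. Let $\varphi=f$ on $[0,t_N]$, and continue $\varphi'$ with slope $D^+f'(t_N)$. Then $\varphi$ is a majorant function with $\Delta_\varphi\le\Delta_f$, and \eqref{eq:data} holds. Apply Lemma~\ref{l:F} with $u_1=\dots=u_N=0$ and $\nu_k=0$. Use the norm $|\cdot|$ and any nonempty closed convex cone $C\subseteq\R^{N+1}_-$. The hypotheses are verified as in Step~4, with $\omega=\theta=1$. Since $|c_k|\le A_k$, \eqref{eq:low} holds with all weights equal to $1$. Hence $x_{k+1}\in\cN(x_k)$ for $k<N$. By construction, $|x_k|=t_k$ and $|x_{k+1}-x_k|=t_{k+1}-t_k$.
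\end{proof}

\section{Special cases}\label{sec:special}

We now make the radii explicit for the two classes of problems treated in \cite{F}.

\subsection{Convergence under an affine invariant Lipschitz condition}

\begin{corollary}\label{c:lip}
Let $L>0$, $b\ge0$ and $2bL<1$, and put $\beta:=(1-2bL)/(2L)$. Suppose that $B(\tx,1/L)\subseteq\Omega$, $\eta(\tx)\le b$ and
\[
p_{\tx}([F'(y)-F'(x)]u)\le L\|y-x\|\,\|u\|,\qquad x,y\in B(\tx,1/L),\quad u\in\X .
\]
Then \eqref{eq:newton} is well defined and converges $Q$-quadratically to a solution whenever
\[
\|x_0-\tx\|<\rho_*=\frac{1-\sqrt{1/2+bL}}{L}.
\]
No larger radius is valid for all such problems. If $\X$ is a Hilbert space, the conclusion holds whenever
\[
\|x_0-\tx\|<\min\{\beta,\ 1/(3L)\}.
\]
\end{corollary}
\begin{proof}
Take $f(t)=Lt^2/2-t+b$ on $[0,1/L)$. Then $\sigma(\rho)=2\rho-L\rho^2$, which gives $\rho_*$, and Theorem~\ref{th:conv} applies. For optimality, use Theorem~\ref{th:opt} with the same polynomial on $[0,\infty)$. Finally, $\sigma_H(\rho)=\max\{\rho,\ 2\rho-3L\rho^2/2-b\}$. For $\rho<1/L$, the second entry is less than $\beta$ exactly when $3L\rho<1$. Now apply Theorem~\ref{th:hil}.
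\end{proof}

For $bL\ge1/6$ the Hilbert radius is $\beta$, twice the radius of \cite{F}. It has the right order as $\beta\to0$, even in the plane.

\begin{proposition}\label{p:plane}
Let $L=1$, $0<b<1/2$ and $\rho>4\beta/b^2$. There is a system of two inequalities in the Euclidean plane that satisfies Robinson's condition and the assumptions of Corollary~\ref{c:lip} at $\tx=0$, and for which Newton's method started at $(-\rho,0)$ does not converge to a solution.
\end{proposition}
\begin{proof}
Put $D:=(1+\rho)/2-\beta/(1+\rho)\ge b$. Then $b+\rho-D=\rho\,[1/2-\beta/(1+\rho)]\ge\rho b$. So $v_1:=[D(b+\rho-D)]^{1/2}$ satisfies $v_1^2>4\beta$. Let $\psi$ be continuously differentiable and vanish on $(-\infty,0]$, with $\psi''=1$ on $(0,v_1/2)$, $\psi''=-1$ on $(v_1/2,v_1)$ and $\psi''=0$ afterwards. Take $C=\R^2_-$ and
\[
F(u,v):=\big((1-u)^2/2-\beta+\psi(v),\ \ b-u-v_1v/D\big).
\]
We have $F(0)=(b,b)$ and $F'(0)(1,0)=(-1,-1)$, so $p_0(w)\le\|w\|_\infty$. Both gradients are $1$-Lipschitz. Hence the assumptions hold.

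At $(-\rho,0)$ the linearized inequalities are $d_1\ge D$ and $d_1+v_1d_2/D\ge b+\rho$. The shortest solution of the second is $(D,v_1)$, and it also satisfies the first. So the first iterate has $v=v_1$. At a point with $v\ge v_1$, the first linearized inequality does not involve $d_2$, and the second remains true when $d_2$ increases. A shortest step therefore has $d_2\ge0$. Thus all later iterates, as long as they exist, lie in the half-plane $v\ge v_1$. There the first component of $F$ is at least $v_1^2/4-\beta>0$.
\end{proof}

\subsection{Convergence under an affine invariant Smale-type condition}

We use the second derivative bound through which Smale's condition enters the analysis of \cite{F}; see also \cite{W99,LN16}.

\begin{corollary}\label{c:smale}
Let $\gamma>0$, $b\ge0$ and $\mu:=3-2\sqrt2-b\gamma>0$. Suppose that $F$ is twice continuously differentiable on $B(\tx,1/\gamma)\subseteq\Omega$, that $\eta(\tx)\le b$, and that
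\[
p_{\tx}(F''(x)(u,v))\le\frac{2\gamma\,\|u\|\,\|v\|}{(1-\gamma\|x-\tx\|)^3},\qquad x\in B(\tx,1/\gamma),\quad u,v\in\X .
\]
Put $r:=\gamma\|x_0-\tx\|$. Then \eqref{eq:newton} is well defined and converges $Q$-quadratically to a solution if
\[
r<\frac{2+\mu-\sqrt{(2+\mu)^2-16\mu}}{8}.
\]
If $\X$ is a Hilbert space, the conclusion also holds when $r\le1/10$ and $r+r^3/(1-r)^2<\mu$.
\end{corollary}
\begin{proof}
Let $f(t)=t/(1-\gamma t)-2t+b$ on $[0,1/\gamma)$. Integrating the bound on $F''$ by Lemma~\ref{l:p} gives \eqref{eq:M}. Here $\beta=\mu/\gamma$. For $r=\gamma\rho$ we have $\gamma\sigma(\rho)=2r(1-2r)/(1-r)$, whose first crossing of $\mu$ is the stated number. Multiplied by $\gamma$, the two entries of \eqref{eq:H} are
\[
r+\frac{r^3}{(1-r)^2}\qquad\text{and}\qquad 4r-\frac r{1-r}-\frac r{(1-r)^2}-b\gamma\le2r-3r^2-b\gamma .
\]
For $r\le1/10$ we have $2r-3r^2\le0.17<3-2\sqrt2$. Now apply Theorems~\ref{th:conv} and \ref{th:hil}.
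\end{proof}

The general theorem of \cite{F} gives $r<\mu/2$ in this setting. The larger radius displayed in \cite[Theorem~22]{F} exceeds $\bar t$ and does not follow from that theorem; it appears to be a misprint.

\section{Final remarks}\label{sec:final}

Theorems~\ref{th:conv} and \ref{th:opt} determine the robustness radius over the whole class of problems considered in \cite{F}, for each majorant function. They do not determine it for narrower classes. Our counterexamples are underdetermined, their dimension grows as $r\downarrow\rho_*$, and they are not analytic. So we make no optimality claim for equations with invertible derivative, for a fixed dimension, or for Corollary~\ref{c:smale}. For Hilbert spaces under a Lipschitz condition, Corollary~\ref{c:lip} and a rescaling of Proposition~\ref{p:plane} place the optimal radius between $\beta$ and $(16+o(1))\beta$ as $2bL\uparrow1$. Its exact value remains open.

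\end{document}
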